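# Conditionally Tight Time Bounds for Monotone Classification

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

*Monotone classification* asks for a monotone function that disagrees with few of the 0/1 labels on $n$ points in $\mathbb{R}^d$. Tao and Wang (PODS 2021) showed that $\tilde O(w/\epsilon^2)$ label probes suffice to come within a factor $1+\epsilon$ of the optimal error $k^*$, where $w$ is the dominance width. They also solved the fully labeled problem exactly. Both of their algorithms take time at least quadratic in $n$.

This paper studies how far those running times can fall. We give randomized algorithms whose time, up to subpolynomial factors, is $d(n+w^2/\epsilon)$ for the approximate problem and $d(n+w^2+wk^*)$ for the unweighted exact problem. The first keeps the probing bound of Tao and Wang with high probability. We then show that neither $w^2$ nor $wk^*$ can be reduced polynomially when it is the dominant, polynomially superlinear term, even in polylogarithmic dimension. The bound on $w^2$ assumes the Strong Exponential Time Hypothesis (SETH), and the bound on $wk^*$ assumes its $\forall\exists$ variant. Unconditionally, an algorithm that probes at most $n/4$ labels and sees the points only through dominance tests needs $\Omega(nw)$ tests for $w\ge2$.

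## 1 INTRODUCTION

In entity matching, a candidate pair is described by $d$ similarity scores, and raising a score should never turn a match into a non-match. The number of labels needed to learn such a rule is governed by the width of the input. We ask whether the width also governs the computation, when $d$ is too large to appear in an exponent.

### 1.1 Problem Definitions

Let $P$ be a set of $n$ distinct points in $\mathbb{R}^d$, each with $label(p)\in\{0,1\}$. Write $p\succeq q$ if $p[i]\ge q[i]$ for all $i$, and $p\succ q$ if also $p\ne q$. A *chain* consists of pairwise comparable points, and an *anti-chain* of pairwise incomparable points. The *width* $w$ is the largest size of an anti-chain in $P$.

A classifier $h:\mathbb{R}^d\to\{0,1\}$ is *monotone* if $p\succeq q$ implies $h(p)\ge h(q)$. Let $err(h)$ count the points $p\in P$ with $h(p)\neq label(p)$, and let $k^*$ be its minimum over monotone classifiers. A monotone $h$ is *$c$-approximate* if $err(h)\le ck^*$.

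**Problem 1 (active).** The labels are hidden, and a *probe* reveals one of them. Given $\epsilon\in(0,1]$, find a $(1+\epsilon)$-approximate classifier.

**Problem 2 (passive).** The labels are given. Find a monotone classifier with error $k^*$.

In the *weighted* version of Problem 2, a mistake costs the weight of the point. We take weights to be positive integers bounded by a polynomial in $n$. Problem 2 is unweighted unless stated otherwise. Neither $w$ nor $k^*$ is given to our algorithms.

**Output.** An algorithm returns a set $G\subseteq P$. It represents the classifier $h_G$ with $h_G(x)=1$ if and only if $x\succeq g$ for some $g\in G$. The lower bounds allow any such $G$. Our algorithms also report the value of $h_G$ on every point of $P$.

**Hypotheses.** We read both of the following as covering bounded-error randomized algorithms.

- *SETH* [12]: for every $\delta>0$ there is an $\ell$ such that satisfiability of $\ell$-CNF formulas on $v$ variables cannot be decided in $O(2^{(1-\delta)v})$ time.
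- *$\forall\exists$-SETH* [1]: for every $\alpha\in(0,1)$ and $\delta>0$ there is an $\ell$ such that the following cannot be decided in $O(2^{(1-\delta)v})$ time. Given an $\ell$-CNF formula on $v$ variables, does every assignment to the first $\lceil\alpha v\rceil$ variables extend to a satisfying assignment?

The second hypothesis implies the first [1].

**Math conventions.** We use a word RAM that compares coordinates and draws uniform random integers in unit time. As in [16], $\log x$ stands for $1+\log_2x$. The notation $\tilde O(\cdot)$ hides factors polylogarithmic in $n$ and $d$, and $\hat O(\cdot)$ hides a further $n^{o(1)}$. "With high probability" (w.h.p.) means with probability at least $1-n^{-a}$, for any constant $a$ fixed in advance. Throughout, $\lambda=\lceil C\ln n\rceil$ for a sufficiently large constant $C=C(a)$.

### 1.2 Previous Results

Tao [14] obtained expected error $2k^*$ with $O(w\log\frac nw)$ expected probes. Tao and Wang [16] solved Problem 1 with $O(\frac{w}{\epsilon^2}\log\frac nw\log n)$ probes. Tao [15] proved that $\Omega(w/\epsilon^2)$ probes are needed for expected error $(1+\epsilon)k^*$, which leaves only logarithmic room in the probing cost.

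The running time has received less attention. The algorithm of [16] begins by partitioning $P$ into $w$ chains in $O(dn^2+n^{2.5})$ time. For Problem 2, it spends $O(dn^2)$ time building a max-flow instance. Almost-linear max-flow [4, 8] brings both algorithms to $\hat O(dn^2)$.

Two other lines of work are relevant. For constant $d$, dominance has a graph representation of near-linear size [13], so flow and chain-cover algorithms [4, 5, 8] give almost-linear time. The overhead, however, is $(\log n)^{O(d)}$. For abstract partial orders, Daskalakis et al. [9] sort with $O(nw+n\log n)$ comparisons, and show that finding the minimal elements takes $\Theta(nw)$. We know of no earlier algorithm for either problem that is polynomial in $d$ and polynomially faster than $nw$. Nor do we know of a superlinear time lower bound in terms of $w$ and $k^*$.

### 1.3 Our Results

In the first two theorems, an algorithm must be correct with probability at least $2/3$ on every input. On the inputs named, it must be both correct and within the time bound with probability at least $2/3$. The hard inputs have polylogarithmic dimension.

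**Theorem 1.** *Assume $\forall\exists$-SETH. Fix $\gamma>0$ and $0<\beta<\kappa\le1$ with $\beta+\kappa>1$. No algorithm solves Problem 2 in $d^{O(1)}(wk^*)^{1-\gamma}$ time on inputs with $w=\Theta(n^\beta)$ and $k^*=\Theta(n^\kappa)$. Moreover, for any fixed $\beta\in(0,1)$, no algorithm computes $w$ in $d^{O(1)}(nw)^{1-\gamma}$ time on inputs with $w=\Theta(n^\beta)$.*

**Theorem 2.** *Assume SETH. Fix $\gamma>0$, $c\ge1$, and $\beta\in(1/2,1]$. Even with all labels given, no algorithm finds a $c$-approximate classifier in $d^{O(1)}w^{2-\gamma}$ time on inputs with $w=\Theta(n^\beta)$ and $k^*=0$. For $c=1$, the condition $k^*=0$ can be replaced by $k^*=\Theta(n^\kappa)$ for any fixed $\kappa\in[0,1]$.*

The algorithms of [16] need coordinates only for *dominance tests*, which report whether two points are comparable and, if so, which is larger. Such algorithms face an unconditional barrier.

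**Theorem 3.** *Let $2\le w\le n$. Suppose that an algorithm accesses $P$ only through dominance tests and at most $n/4$ probes. If it achieves error $0$ with probability at least $2/3$ on every 2D input with $k^*=0$ and width at most $w$, then it makes $\Omega(nw)$ tests in the worst case.*

The next two theorems use the coordinates to get past this barrier.

**Theorem 4.** *W.h.p., Problem 1 can be solved with $O(\frac w{\epsilon^2}\log\frac nw\log n)$ probes in $\tilde O(dn)+\hat O(dw^2/\epsilon)$ time.*

**Theorem 5.** *W.h.p., Problem 2 can be solved in $\hat O(d(n+w^2+wk^*))$ time, and its weighted version in $\hat O(dnw)$ time.*

**Corollary 6.** *Let $d=n^{o(1)}$ and $w=\Theta(n^\beta)$, and let $\beta,\kappa\in[0,1]$ be constants.*

- *For constant $\epsilon$, Problem 1 is solvable in $n^{\max\{1,2\beta\}+o(1)}$ time.*
- *When $k^*=\Theta(n^\kappa)$, Problem 2 is solvable in $n^{\max\{1,2\beta,\beta+\kappa\}+o(1)}$ time.*

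*Whenever one of these maxima exceeds $1$, it is the optimal exponent, assuming SETH and $\forall\exists$-SETH, respectively.*

The lower bound for Problem 2 comes from Theorem 1 when $\kappa>\beta$, and from Theorem 2 otherwise. We add three remarks.

- Take $w=\sqrt n$ and $d=n^{o(1)}$. A $1.01$-approximate classifier can be found in $n^{1+o(1)}$ time with $\tilde O(w)$ probes. Yet under $\forall\exists$-SETH, computing $w$ takes $n^{3/2-o(1)}$ time. The first step of [16] is thus harder than the problem it is used to solve.
- Any $\epsilon<1/k^*$ forces an exact answer. Under $\forall\exists$-SETH, the factor $1/\epsilon$ in Theorem 4 therefore cannot be made subpolynomial. We do not determine the optimal dependence on $\epsilon$.
- The probing bound of Theorem 4 holds w.h.p., whereas that of [16] holds on every run.

## 2 PRELIMINARIES

**Rank space.** Our algorithms first replace each coordinate by its rank, breaking ties by the lexicographic order of the points. This takes $\tilde O(dn)$ time and preserves dominance on $P$. Afterwards, the coordinates on each dimension are distinct integers in $[1,n]$. A *box* is a product of $d$ intervals with integer endpoints. In particular, the points above or below a given point, strictly or not, form a box.

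**Violations.** The *violation graph* joins a label-0 point $p$ to a label-1 point $q$ whenever $p\succ q$. The next fact is standard [10].

**Lemma 7.** *The points mis-classified by a monotone classifier form a vertex cover of the violation graph. Conversely, let $V$ be a vertex cover and $G$ the set of label-1 points outside $V$. Then $h_G$ mis-classifies only points of $V$.*

*Proof.* A monotone classifier cannot be right on both ends of an edge. For the converse, $h_G$ is right on $G$, and a label-0 point outside $V$ dominates no point of $G$. □

**Chains and flows.** By Dilworth's theorem, every $S\subseteq P$ can be partitioned into at most $w$ chains. A minimum partition can be read off a maximum matching in the bipartite graph on two copies of $S$ with edges $\{(p,q):p\succ q\}$ [11]. In a directed network with $M$ edges and integer capacities at most $U$, an integral maximum flow and a minimum cut can be found deterministically in $M^{1+o(1)}\log U$ time [4]. This is the only source of our $n^{o(1)}$ factors.

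**Random probes with elimination (RPE).** In this procedure of Tao, all points start *live*. While a live point remains, probe a uniformly random live point $z$. If its label is 1, kill every $p\succeq z$. Otherwise, kill every $p\preceq z$. Finally, let $G$ be the set of probed label-1 points.

**Lemma 8** ([14, 15]). *RPE satisfies $\mathbf E[err(h_G)]\le2k^*$.*

## 3 BOX QUERIES ON POINT SETS OF SMALL WIDTH

Testing $N$ points against $m$ boxes takes $O(dNm)$ time directly. This section replaces the product $Nm$ by $wm$, without knowing a partition into chains.

### 3.1 A Short Tour

We walk through the points in an order that crosses few box boundaries. Such orders come from range searching [7], and updating answers along a short tour is also the idea behind [3]. Small width lets us find the order by sorting.

**Lemma 9.** *Given $Q\subseteq P$ with $|Q|=N$ and $m\le n$ boxes, we can order $Q$ and list, for each box, the maximal intervals of the order that lie in the box. W.h.p., the time is $\tilde O(dN+dwm)$ and the total number of intervals is $\tilde O(N+dwm)$.*

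*Proof.* Each box is a conjunction of $2d$ threshold conditions, which we call *cuts*. There are $H=2dm$ cuts, counted with multiplicity. Let $dist(p,q)$ be the number of cuts on which $p$ and $q$ disagree.

Set $J=\lceil\log_2H\rceil$, and draw $2^J$ cuts independently and uniformly. For $0\le j\le J$, a *level-$j$ cell* is a nonempty class of points of $Q$ that agree on the first $2^j$ drawn cuts. The cell of a point is identified by the vector recording, on each dimension, its position among those thresholds. Sort $Q$ lexicographically by the concatenation of these vectors for $j=0,\dots,J$. This takes $\tilde O(dN+H)$ time and makes every cell contiguous.

The cells have two properties.

1. There are at most $2^{j+1}w$ cells of level $j$. Indeed, a cut changes value at most once along a chain, so a chain meets at most $2^j+1$ cells.
2. W.h.p., for every $j$, points in the same level-$j$ cell have distance at most $\lambda H/2^j$. To see this, fix a pair and the least $j$, if any, for which its distance exceeds that bound. The pair shares a level-$j$ cell with probability at most $\exp(-2^j\,dist(p,q)/H)\le e^{-\lambda}$. Once separated, it stays separated. Take a union bound over pairs.

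Consider the consecutive pairs in the order. Fewer than $2^{j+1}w$ are first separated at level $j$. Each of these has distance at most $\lambda H/2^{j-1}$, a bound that is trivial for $j=0$. A pair that is never separated has distance at most $\lambda$. Hence the consecutive distances sum to at most
$$4\lambda wH(J+1)+\lambda N=\tilde O(N+dwm).\tag{1}$$

Now walk along the order, keeping for each box the number of its cuts that the current point violates. Initialization takes $O(H)$ time. On moving from $p$ to $q$, binary searches in the sorted thresholds of each dimension list the affected cuts in $O(d\log H+dist(p,q))$ time. An interval begins or ends exactly when a counter reaches or leaves zero. Both claims follow from (1). □

**Corollary 10.** *Within the same time bound, we can (i) find the points of $Q$ lying in at least one box, and (ii) given a capacity $s$, assign points to boxes containing them, at most $s$ per box, so that every point lying in a non-full box is assigned to some box.*

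*Proof.* Sweep the intervals, keeping a linked list of the non-full boxes that contain the current point. If the list is nonempty, assign the point to its first box. Part (i) is the case $s=\infty$. □

In particular, $h_G$ can be evaluated on all of $P$ in $\tilde O(dn+dw|G|)$ time.

### 3.2 A Sparse Flow Network

**Lemma 11.** *Let $X$ and $Y$ be disjoint copies of two subsets of $P$, with positive integer weights bounded by a polynomial in $n$. Join $p\in X$ to $q\in Y$ when $p\succ q$. Given any vertex cover $E$ of this graph, w.h.p. we can find a minimum-weight vertex cover in $\hat O(d(|X|+|Y|)+dw|E|)$ time. For unit weights, we also obtain a maximum matching.*

*Proof.* Connect a source to each $p\in X$, and each $q\in Y$ to a sink, using the weights as capacities. All other edges get a capacity exceeding the total weight.

Apply Lemma 9 to $Y$ and the boxes strictly below the points of $E\cap X$. Build a balanced binary tree whose leaves are $Y$ in the resulting order, with edges directed toward the leaves. Each interval is the set of leaves under $O(\log n)$ nodes. Connect each $p\in E\cap X$ to these nodes for each of its intervals.

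Treat $E\cap Y$ symmetrically. That is, build a tree on $X$ with edges directed toward the root, and connect the nodes representing the points above $q\in E\cap Y$ to $q$.

Every edge of the bipartite graph has an end in $E$. Therefore $p\in X$ reaches $q\in Y$ in the network if and only if $p\succ q$. A set of source and sink edges thus disconnects the network exactly when the corresponding points form a vertex cover, so a minimum cut gives a minimum-weight cover. For unit weights, an integral maximum flow splits into paths of length $O(\log n)$, which give a maximum matching.

The network has $\tilde O(|X|+|Y|+dw|E|)$ edges, and never more than polynomially many in $n$. The time bound follows. □

Taking $E=X\cup Y$ and using Section 2 gives the following.

**Corollary 12.** *For any $m$ points of $P$, w.h.p. we can find a minimum partition into chains, or solve weighted Problem 2, in $\hat O(dwm)$ time.*

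## 4 ACTIVE MONOTONE CLASSIFICATION

### 4.1 The Rationale

Corollary 12 is affordable on $\tilde O(w/\epsilon)$ points, so we move all of $P$ onto that many locations. The moves must change the error of each classifier by only a small relative amount. We first find a constant-factor approximation $h_0$, the *pivot*. We then group the points into blocks that are fine near the boundary of $h_0$ and coarse far from it. Finally, we sample labels along chains of blocks.

Estimating errors relative to a pivot follows Ailon et al. [2]. Estimating them chain by chain, up to an unknown common shift, follows [16].

### 4.2 Finding a Pivot

**Lemma 13.** *W.h.p., with $O(w\log\frac nw\log n)$ probes and $\tilde O(dn+dw^2)$ time, we can compute the values on $P$ of a monotone $h_0$ with $err(h_0)\le80k^*$.*

*Proof.* Run RPE independently $r=2\lambda+1$ times, and let $h_0$ be the majority vote. A majority of monotone classifiers is monotone.

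*Error.* Call a run *good* if its error is at most $20k^*$. By Lemma 8 and Markov's inequality, a run is good with probability at least $0.9$. So w.h.p. at least $3r/4$ runs are good. A point mis-classified by $h_0$ is then mis-classified by at least $r/4$ good runs. Hence $err(h_0)\cdot r/4\le20k^*r$.

*Probes.* For the analysis only, fix a partition into chains $C_1,\dots,C_w$. Call a probe *useful* if it kills at least a quarter of the live points in its own chain. If it has rank $i$ among the $s$ live points of that chain, it kills at least $\min\{i,s+1-i\}$ of them. So each probe is useful with probability at least $1/2$, conditioned on the past.

In one run, $C_i$ receives at most $1+\log_{4/3}|C_i|$ useful probes. By concavity, the number of useful probes over all runs is at most an integer $L=\Theta(rw\log\frac nw)$ with $L\ge r$. The probability of making more than $4L$ probes is at most $\Pr[\mathrm{Bin}(4L,1/2)\le L]\le e^{-L/2}$.

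*Time.* Divide a run into phases. A phase starts with the exact set $R$ of live points and repeatedly draws a uniform point of $R$. It compares the point with those probed during the phase, and probes it if it is still live. Each probe is thus uniform among the live points, as RPE requires. After $\lambda$ consecutive dead draws, the phase ends and updates $R$ by Corollary 10(i).

A phase ends with more than half of $R$ still live with probability at most $n2^{-\lambda}$. So w.h.p. each run has $O(\log n)$ phases. A run with $m$ probes makes at most $(\lambda+1)m$ draws, each costing $O(dm)$ time. Its updates and the evaluation of its classifier cost $\tilde O(dn+dwm)$. The lemma follows because $m=\tilde O(w)$. □

### 4.3 Grouping the Points into Blocks

A set $U\subseteq Q$ is *upward closed in $Q$* if it contains every point of $Q$ that dominates one of its members. It *splits* a block if it contains some, but not all, of the block's points.

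**Lemma 14.** *Let $Q\subseteq P$ and $\eta\in(0,1]$. Without probing, w.h.p. we can partition $Q$ into $\tilde O(w/\eta)$ blocks in $\tilde O(dn)+\hat O(dw^2/\eta)$ time, such that for every $U$ upward closed in $Q$, the blocks split by $U$ have total size at most $\eta|U|$.*

By symmetry, the lemma also holds with "downward" in place of "upward". The rest of this subsection proves it.

**The algorithm.** Set $T=\lceil16\ln n\rceil+1$ and $b=\lceil T/\eta\rceil$. Start with $R=Q$ and $K=1$, and repeat the following round, in which $N=|R|$.

1. If $N\le2\lambda K$, make each point of $R$ a block and stop.
2. Draw a uniformly random subset $S\subseteq R$ of size $2\lambda K$. Partition it into at most $w$ chains by Corollary 12.
3. Cut each chain into segments of $\lambda$ consecutive points, discarding a remainder of fewer than $\lambda$. If there are fewer than $K$ segments, the round *fails*. Otherwise keep exactly $K$. For each, form the box whose corners are its lowest and highest points.
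4. Assign $R$ to these boxes by Corollary 10(ii), with capacity $s=\lceil N/K\rceil$. The points assigned to a box form a *bucket*. The buckets arising from one chain, in the chain's order, form a *column*.
5. Call a bucket *deep* if the buckets above it in its column hold at least $bs$ points. If the deep buckets hold at least $N/16$ points, make each nonempty one a block and remove it from $R$. Otherwise the round *fails*.

A failed round doubles $K$ and changes nothing else. There are $O(\log n)$ failed rounds, by Step 1. There are at most $T$ successful rounds, because $(15/16)^Tn<1$.

**Correctness.** Within a column, every point of a higher bucket dominates every point of a lower bucket. So if $U$ meets a bucket, it contains all the higher ones. It therefore splits at most one bucket per column. If that bucket is deep, its size is at most $s$, while $U$ has at least $bs$ points in the column.

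The columns of a round are disjoint. Hence the blocks created in that round and split by $U$ have total size at most $|U|/b$. Singletons are never split, so the total over all rounds is at most $T|U|/b\le\eta|U|$.

**Cost.** We show that $K$ stays small.

**Lemma 15.** *W.h.p., a round with $K\ge32w(b+1)$ does not fail.*

*Proof.* Assume the round passes Step 1. Step 3 finds at least $2K-w\ge K$ segments.

We claim that Step 4 assigns at least $N/8$ points. This is clear if at least $K/2$ boxes are full. Otherwise, let $W$ be the union of the non-full boxes. It contains at least $K/2$ disjoint segments, so $|S\cap W|\ge|S|/4$. Every point of $R\cap W$ is assigned, and it remains to show $|R\cap W|\ge N/8$.

At most $n^{2K}$ sets are unions of between $1$ and $K$ boxes with both corners in $P$. Fix one containing fewer than $N/8$ points of $R$. By Hoeffding's inequality for sampling without replacement, it contains at least $|S|/4$ points of $S$ with probability at most $e^{-|S|/32}=e^{-\lambda K/16}$. A union bound proves the claim.

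In a column, the buckets that are not deep lie at the top and hold at most $(b+1)s$ points. Since $s\le2N/K$, such buckets hold at most $2w(b+1)N/K\le N/16$ points overall. The deep buckets therefore hold at least $N/16$. □

Thus w.h.p. $K\le64w(b+1)=\tilde O(w/\eta)$ throughout. For the final value of $K$, there are at most $(T+2\lambda)K$ blocks. Each of the $O(\log n)$ rounds takes $\hat O(dw\lambda K)+\tilde O(dn+dwK)$ time. This proves Lemma 14.

### 4.4 Proof of Theorem 4

Compute $h_0$ by Lemma 13, and set $\eta=\epsilon/1000$. For $i\in\{0,1\}$, let $Q_i=\{p\in P:h_0(p)=i\}$. For a monotone $h$, define
$$D(h)=\{p\in P:h(p)\ne h_0(p)\}.$$
Each point of $D(h)$ is mis-classified by $h$ or by $h_0$, so
$$|D(h)|\le err(h)+80k^*\le81\,err(h).\tag{2}$$
Let $\sigma(p)=1$ if $label(p)=h_0(p)$, and $\sigma(p)=-1$ otherwise. Extend $\sigma$ to sets by summation. Then
$$err(h)=err(h_0)+\sigma(D(h)).\tag{3}$$

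**Moving the points.** The set $D(h)\cap Q_0$ is upward closed in $Q_0$, and $D(h)\cap Q_1$ is downward closed in $Q_1$. Apply the corresponding version of Lemma 14 to each $Q_i$. Choose a representative in each block, and let $rep(p)$ be the representative of $p$'s block.

Define $D'(h)=\{p\in P:rep(p)\in D(h)\}$. It differs from $D(h)$ only within split blocks, so
$$|D(h)\,\triangle\,D'(h)|\le\eta|D(h)|.\tag{4}$$

By Corollary 12, partition the representatives in each $Q_i$ into at most $w$ chains. List each chain from the top if it lies in $Q_0$, and from the bottom if it lies in $Q_1$. Replace each representative by the points of its block, in any order. This yields at most $2w$ sequences that partition $P$. For every monotone $h$, the set $D'(h)$ meets each sequence in a prefix.

**Sampling.** Let $\mu=\lceil\lambda/\eta^2\rceil$. Give the $i$-th point $p$ of a sequence the weight $\omega(p)=\lceil i/\mu\rceil$, and select it independently with probability $1/\omega(p)$. Probe the set $\Sigma$ of selected points.

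A sequence of length $m$ contributes $O(\mu\log m)$ probes in expectation. By concavity and a Chernoff bound, w.h.p. $|\Sigma|=O(\mu w\log\frac nw)$. Together with Lemma 13, this gives the probing bound.

For $I\subseteq P$, put $\hat\sigma(I)=\sum_{p\in I\cap\Sigma}\omega(p)\sigma(p)$. If $I$ is a prefix of length $j$, then $\hat\sigma(I)-\sigma(I)$ is a sum of $j$ independent mean-zero terms. The term of $p$ has both absolute value and variance at most $\omega(p)-1\le j/\mu$. Bernstein's inequality gives
$$\Pr\big[|\hat\sigma(I)-\sigma(I)|>\eta j\big]\le2\exp\left(-\frac{\eta^2j^2}{2j^2/\mu+2\eta j^2/(3\mu)}\right)\le2e^{-3\lambda/8}.$$
There are $n$ nonempty prefixes, so w.h.p. none has such a deviation. With (4) and (2), every monotone $h$ then satisfies
$$|\hat\sigma(D'(h))-\sigma(D(h))|\le\eta|D'(h)|+\eta|D(h)|\le3\eta|D(h)|\le\tfrac\epsilon4\,err(h).\tag{5}$$

**Optimizing.** Define
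$$F(h)=\sum_{p\in\Sigma}\omega(p)\cdot\mathbb 1_{h(rep(p))\ne label(p)}.$$
Since $h_0(rep(p))=h_0(p)$, we have $F(h)=F(h_0)+\hat\sigma(D'(h))$. Let $\Delta=F(h_0)-err(h_0)$. By (3) and (5),
$$(1-\tfrac\epsilon4)\,err(h)\le F(h)-\Delta\le(1+\tfrac\epsilon4)\,err(h).$$
A monotone minimizer of $F$ therefore has error at most $\frac{1+\epsilon/4}{1-\epsilon/4}k^*\le(1+\epsilon)k^*$.

To minimize $F$, total the selected weights of each label in each block. Give the representative the heavier label, with weight equal to the difference of the totals, and drop it on a tie. The resulting weighted error differs from $F$ by a constant. Corollary 12 minimizes it in $\hat O(dw^2/\epsilon)$ time and returns a set $G$ of $\tilde O(w/\epsilon)$ representatives. Corollary 10 evaluates $h_G$ on $P$.

Every step fits within $\tilde O(dn)+\hat O(dw^2/\epsilon)$ time, which proves Theorem 4.

## 5 PASSIVE MONOTONE CLASSIFICATION

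We now prove Theorem 5. Compute $h_0$ by Lemma 13, and let $E$ be the set of points it mis-classifies. By Lemma 7, $E$ is a vertex cover of the violation graph, and w.h.p. $|E|\le80k^*$. Lemma 11 finds a minimum cover $V$ in $\hat O(dn+dwk^*)$ further time. Lemma 7 turns $V$ into an optimal classifier.

The mistakes of this classifier form a cover contained in $V$, so they are exactly $V$. Its values on $P$ are thus obtained by flipping the labels of $V$.

For the weighted version, skip the pivot and use $E=P$.

## 6 OPTIMAL CLASSIFICATION NEEDS NEARLY $wk^*$ TIME UNDER $\forall\exists$-SETH

### 6.1 The Proof Framework

We stack many small inputs so that a monotone classifier can separate the labels in only one of them. An optimal classifier must then identify the best one. Each small input comes from the split-and-list construction of Williams [17].

**Lemma 16.** *Let $\psi(y,z)$ be a CNF formula with $M$ clauses, where $y$ and $z$ each range over $u$ assignments. There are $2u$ distinct points in $[0,2u]^{M+2}$, forming anti-chains $A=\{a_y\}$ and $B=\{b_z\}$, such that no point of $B$ dominates a point of $A$, and $a_y\succ b_z$ if and only if $\psi(y,z)$ holds. Each point is computable in time polynomial in the size of $\psi$.*

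*Proof.* For $j\le M$, set $a_y[j]=1$ if $y$ satisfies clause $j$, and $0$ otherwise. Set $b_z[j]=0$ if $z$ satisfies clause $j$, and $1$ otherwise. (A clause that is the constant true counts as satisfied.) Then $a_y[j]\ge b_z[j]$ exactly when $(y,z)$ satisfies the clause.

Read $y$ and $z$ as integers in $[0,u-1]$. Append $(u+y,2u-y)$ to $a_y$, and $(z,u-z)$ to $b_z$. These coordinates make $A$ and $B$ anti-chains. On both of them, every $a_y$ exceeds every $b_z$. □

We always give $A$ label 0 and $B$ label 1.

Now take a formula $\phi(x,y,z)$, where $x$ ranges over $t$ assignments, read as integers in $[0,t-1]$. For each $x$, apply Lemma 16 to $\phi_x=\phi(x,\cdot,\cdot)$, keeping all $M$ clause positions. Add $3ux$ to every coordinate, and call the result *layer $x$*. Each point dominates all points of lower layers. Let $P$ consist of the $t$ layers and a *padding* chain of label-0 points below them.

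**Lemma 17.** *We have $u\le w\le2u$ and $(t-1)u\le k^*\le tu$. Furthermore:*

1. *$w=2u$ if and only if some $\phi_x$ is unsatisfiable.*
2. *If some $\phi_x$ is unsatisfiable and $h_G$ is optimal, then $G$ meets a layer, and the lowest such layer has an unsatisfiable formula.*

*Proof.* An anti-chain with more than one point lies within a layer. A layer has $2u$ points and contains an anti-chain of size $u$. The whole layer is an anti-chain exactly when its formula is unsatisfiable. This proves the claims about $w$.

A monotone classifier is non-constant on at most one layer. It makes exactly $u$ mistakes on each layer where it is constant. Its error is therefore at least $(t-1)u$, and equality requires a layer without mistakes. The all-0 classifier has error $tu$.

Suppose $\phi_x$ is unsatisfiable. Taking the label-1 points of layer $x$ as $G$ gives error $(t-1)u$. So every optimal $h_G$ makes no mistake on some layer $x'$. That layer has no violation, and hence $\phi_{x'}$ is unsatisfiable. Its label-0 points are mapped to 0, so $G$ has no point below the layer. Its label-1 points are mapped to 1, so $G$ meets the layer. □

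### 6.2 Proof of Theorem 1

Set $\alpha=(\kappa-\beta)/(\kappa+\beta)\in(0,1)$. Let $\phi$ be an $\ell$-CNF formula on $v$ variables, for an arbitrary constant $\ell$. After removing duplicates, it has $O(v^\ell)$ clauses.

Let $x$ consist of the first $\lceil\alpha v\rceil$ variables. Split the others evenly into $y$ and $z$, adding a dummy variable if necessary. Then
$$u=\Theta\big(2^{v\beta/(\beta+\kappa)}\big),\qquad tu=\Theta\big(2^{v\kappa/(\beta+\kappa)}\big).$$
Build $P$ with $\lceil(tu)^{1/\kappa}\rceil$ padding points. Lemma 17 gives
$$n=\Theta\big(2^{v/(\beta+\kappa)}\big),\quad w=\Theta(n^\beta),\quad k^*=\Theta(n^\kappa),\quad wk^*=\Theta(2^v),\quad d=O(v^\ell).$$

Run the supposed algorithm up to its time bound. If it returns a set $G$ that meets a layer, take the lowest such layer $x$ and try all $u^2$ assignments of $\phi_x$. Answer "false" if none satisfies it. Answer "true" in every other case.

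If $\forall x\exists y\exists z\,\phi$ holds, the answer is always right. Otherwise, Lemma 17 makes it right with probability at least $2/3$. The total time is
$$\mathrm{poly}(v)\cdot\big(2^{v/(\beta+\kappa)}+2^{(1-\gamma)v}+2^{(1-\alpha)v}\big).$$
Since $\beta+\kappa>1$, this is $O(2^{(1-\delta)v})$ for some $\delta>0$ independent of $\ell$. That contradicts $\forall\exists$-SETH.

For the claim about computing $w$, use $\kappa=1$, so that $nw=\Theta(2^v)$. By Lemma 17, testing whether $w=2u$ decides the formula. This completes the proof of Theorem 1.

**Remark.** There is an obstacle to using SETH alone. The value $k^*$ has a certificate that can be checked in $O(dn+dw^2)$ time. It consists of $w$ chains, a threshold on each, and $k^*$ disjoint violations, which exist by König's theorem. Monotonicity needs checking only between points adjacent to the thresholds. Under the nondeterministic version of SETH, such certificates rule out larger lower bounds by deterministic reductions from satisfiability [6].

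## 7 LOWER BOUNDS FOR APPROXIMATE CLASSIFICATION

### 7.1 Proof of Theorem 2

This proof is a direct adaptation of [17]. Split the $v$ variables of an $\ell$-CNF formula $\psi$ evenly into $y$ and $z$, so that $u=\Theta(2^{v/2})$. Apply Lemma 16.

Let $s=\lfloor c\rfloor+1$. Replace each $a_y$ by $s$ copies, with values $1,\dots,s$ on a new dimension. Give $B$ the value $0$ there. Add a chain of $\lceil u^{1/\beta}\rceil$ label-0 points below everything. Then $w=\Theta(u)=\Theta(n^\beta)$. Build a second input in the same way, with the roles of $y$ and $z$ exchanged.

*If $\psi$ is unsatisfiable,* both inputs have $k^*=0$. A $c$-approximate $h_G$ then makes no mistakes, so $G$ has no label-0 point. As $B$ is an anti-chain, $G$ must contain all of $B$.

*If $\psi$ is satisfiable,* let $Y'$ and $Z'$ be the sets of half-assignments that occur in satisfying assignments. In one of the two inputs, $|Y'|\ge|Z'|\ge1$. The points $b_z$ with $z\in Z'$ cover all violations, so $k^*\le|Z'|$. Any $G\supseteq B$ has error at least $s|Y'|>ck^*$. On this input, no correct output contains $B$.

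Thus $\psi$ is unsatisfiable exactly when, on both inputs, the algorithm returns a superset of $B$ within its time bound with probability at least $2/3$. If $\psi$ is satisfiable, this probability is at most $1/3$ on one input. Constantly many repetitions distinguish the cases. The total time is $\mathrm{poly}(v)(u^{1/\beta}+u^{2-\gamma})$, which contradicts SETH because $1/\beta<2$.

For the last claim of the theorem, add a chain of $2\lceil n^\kappa\rceil$ points incomparable with all other points. Label its lower half 1 and its upper half 0. This raises $k^*$ by $\lceil n^\kappa\rceil$, and changes $n$ and $w$ by at most constant factors. An optimal classifier must be optimal on the original points, so the same test works.

### 7.2 Proof of Theorem 3

The argument is in the spirit of the selection lower bounds of [9]. Let $m=w-1$, and give each $j\in\{1,\dots,n\}$ an independent uniform color $\chi(j)\in\{1,\dots,m\}$. Place point $j$ at $(j+2n\chi(j),\,j-2n\chi(j))$. Two points are comparable exactly when they share a color.

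In the *base input*, all labels are 0, and the only correct output is $G=\emptyset$. In *variant $j$*, point $j$ instead gets color $w$ and label 1, and a correct output is nonempty. All these inputs have $k^*=0$ and width at most $w$.

Say that the base run *touches* $j$ if it probes $j$ or finds $j$ comparable with another point. If $j$ is untouched, the run on variant $j$ with the same random bits is identical, and one of the two runs fails. Both succeed with probability at least $1/3$. So the base run touches at least $n/3$ points in expectation.

Suppose the algorithm makes at most $\tau$ tests. At most $4\tau/m$ points take part in $m/2$ or more tests. Call a test involving $j$ *early for $j$* if $j$ has been in fewer than $m/2$ previous tests, all answered "incomparable".

Consider such a test, and condition on the random bits, the previous answers, and the colors of all other points. Then $\chi(j)$ is uniform over the colors not used by $j$'s previous partners. More than $m/2$ colors remain, so the answer is "comparable" with probability at most $2/m$. A test is early for at most two points. Hence, in expectation, at most $4\tau/m$ points are touched by a test that is early for them.

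Every touched point is probed or falls into one of these two groups. Therefore
$$n/3\le n/4+8\tau/m,$$
which gives $\tau\ge n(w-1)/96$.

## 8 CONCLUSIONS

In subpolynomial dimension and up to subpolynomial factors, monotone classification takes $n+w^2$ time for any constant approximation ratio above 1, and $n+w^2+wk^*$ time for an exact unweighted answer. The polynomially superlinear exponents are optimal under SETH and $\forall\exists$-SETH, respectively. Beating $nw$ with few probes requires more than dominance tests.

The case of polynomially small $\epsilon$ remains open. For $\epsilon$ just below $1/k^*$, Theorem 1 gives a conditional lower bound of about $w/\epsilon$, while the corresponding term in Theorem 4 is $w^2/\epsilon$.
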